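# Generalized Lagrange Multipliers for Conic Programming: a Polyhedral Dichotomy for Proper Smooth Substitutions

Claude

*Autonomous unpublished manuscript*

## Introduction

Evtushenko [1] removed the sign restrictions on Lagrange multipliers by writing the multipliers as squares. A constrained problem can then be passed to a gradient method for unconstrained saddle points. We ask for which cones of multipliers a substitution of this kind can give a globally convergent method.

Let the cone be closed, convex, pointed and tame (for example, semialgebraic). Allow any smooth proper map onto the cone, in any number of new variables, with any smooth positive definite preconditioner in those variables. We prove that **a substitution which solves all strongly convex problems possessing Lagrange multipliers exists if and only if the cone is polyhedral.** For analytic maps, tameness need not be assumed.

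On the nonpolyhedral cones of this class, including the usual semidefinite, second-order and exponential cones, every such substitution fails on some strongly convex quadratic program. The program depends on the substitution and has three linear equalities besides an affine conic constraint. From an open set of initial points, the method oscillates forever. After the program is rescaled, the failure persists for any fixed step length, for extragradient steps and with fixed penalty terms. It also occurs for the Burer–Monteiro factorization of every rank.

## §1. The problem and the methods under study

Let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^m$, with polar $C^\circ=\{u:\langle\lambda,u\rangle\le0\text{ for all }\lambda\in C\}$. The problem is

$$\text{minimize }F(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\in C^\circ. \tag{1}$$

Its Lagrangian is $L(x,p,\lambda)=F(x)+\langle p,g(x)\rangle+\langle\lambda,h(x)\rangle$, where $\lambda\in C$.

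**Definition.** Problem (1) is *regular* if $F$ and $h$ are twice continuously differentiable, $F$ is strongly convex, $g$ is affine, $\langle\lambda,h\rangle$ is convex for every $\lambda\in C$, and $L$ has a saddle point $(x_*,p_*,\lambda_*)$. A regular problem is *quadratic* if $F$ is quadratic and $h$ is affine.

**Definition.** A *substitution* is a pair $(\varphi,P)$. Here $\varphi$ is a $C^\infty$ map of some $\mathbb R^d$ onto $C$ which is proper, meaning that $|\varphi(w)|\to\infty$ as $|w|\to\infty$. The preconditioner $P(w)$ is a symmetric positive definite $d\times d$ matrix of class $C^\infty$.

Put $H(x,p,w)=L(x,p,\varphi(w))$ and $z=(x,p,w)$. The gradient method is

$$\dot x=-H_x,\qquad \dot p=H_p,\qquad \dot w=P(w)H_w, \tag{2}$$

or briefly $\dot z=V(z)$. An *$\varepsilon$-solution* of (2) is an absolutely continuous curve with $|\dot z-V(z)|\le\varepsilon$ almost everywhere.

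We also consider modified Lagrangians

$$\Gamma=H+\Psi(g(x),h(x),p,w), \tag{3}$$

where $\Psi$ is smooth and vanishes together with its first derivatives whenever $g=0$ and $h=0$. The usual quadratic penalty has this form, as do both additional terms proposed in [1]. Let $V_\Gamma$ be the field (2) formed from $\Gamma$. The Euler and extragradient methods are

$$z_{s+1}=z_s+\alpha V_\Gamma(z_s),\qquad z_{s+1}=z_s+\alpha V_\Gamma\big(z_s+\alpha V_\Gamma(z_s)\big). \tag{4}$$

For the orthant, with componentwise squares and no preconditioning, (2) is the first method of [1], where local convergence is proved. Its multipliers obey a multiplicative version of the Arrow–Hurwicz equations [2]. Global convergence results are known for such multiplicative equations [3], for separable substitutions [4] and for Hessian metrics [5]. The positive half of Theorem 2 uses the same kind of Lyapunov function and is not new.

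For matrix constraints the natural substitution is $\varphi(W)=WW^T$, as in [6]. The effect of substitutions on optimality conditions is studied in [7, 8], and their relation to mirror descent in [9]. The closest negative results concern individual examples. In [10], one reparametrization incurs linear regret against adversarial losses. In [11, 12], particular descent–ascent flows oscillate. These results leave open whether a better substitution would work.

To exclude all substitutions we must face a further difficulty. The velocity of $\lambda=\varphi(w)$ need not be determined by $\lambda$ and $h$. The point $w$ can drift along a fibre of $\varphi$ and so change the dynamics. We therefore construct an oscillation that survives every such drift.

## §2. Proofs of convergence and nonconvergence

**Definition.** A cone is *tame* if it is definable in an o-minimal expansion of the real field [13].

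Semialgebraic, exponential and power cones are tame. We use only that projections of definable sets are definable and that definable functions of one variable are piecewise $C^2$.

Fix a vector $e$ with $\langle e,\lambda\rangle>0$ on $C\setminus\{0\}$. The base $C_1=\{\lambda\in C:\langle e,\lambda\rangle=1\}$ is compact. If $C$ has an analytic substitution, then $C_1$ is an analytic image of a compact analytic set. It is therefore compact and subanalytic, so $C$ is tame.

The first two lemmas are published results.

**Lemma 1** (Klee [14]). *A compact convex subset of a Euclidean space is a polytope if all its linear images in the plane are polytopes.*

**Lemma 2** (Yomdin [15]). *Let $f$ be a smooth function on a closed ball in $\mathbb R^d$, with derivatives of order at most $r$ bounded by $M$, where $r>d$. For $0<\gamma\le1$, the set $\{f(w):|\nabla f(w)|\le\gamma\}$ has measure at most $c\gamma^{1-d/r}$. The constant $c$ depends only on $d$, $r$, $M$ and the ball.*

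For $a\in\mathbb R^m$ write $\varphi_a=\langle a,\varphi\rangle$ and $X_a=P\nabla\varphi_a$. Vector fields act on functions by directional differentiation. Define the following functions of $w$:

$$G(a,a')=X_{a'}\varphi_a=\nabla\varphi_a^TP\nabla\varphi_{a'},\qquad S(a,a';a'')=X_{a''}G(a,a').$$

They are linear in each vector argument and symmetric in $a,a'$. The last equation of (2) reads $\dot w=X_{h(x)}(w)$.

**Lemma 3.** *Let $C$ be tame and not polyhedral, and let $(\varphi,P)$ be a substitution. There exist $\lambda_*\in C$, $n\in C^\circ$, $b\in\mathbb R^m$ and $\kappa>0$ such that $\langle n,\lambda_*\rangle=0$ and, on the compact fibre $Z=\varphi^{-1}(\lambda_*)$,*

$$\nabla\varphi_n=0,\qquad \kappa<K<1,\qquad\text{where }K=-S(b,n;b).$$

**Proof.** By Lemma 1, some map $\lambda\mapsto(\langle e',\lambda\rangle,\langle e'',\lambda\rangle)$ sends $C_1$ to a planar set that is not a polytope. After changing the sign of $e''$ if necessary, the lower boundary of this set is the graph of a convex function $f$ that is not piecewise linear. By tameness, $f$ is $C^2$ with $f''>0$ on some open interval.

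By Sard's theorem, this interval contains a regular value $\tau_0$ of $\varphi_{e'}/\varphi_e$, considered on $\{\varphi_e>0\}$. Convexity and boundedness of the domain of $f$ give $c>0$ such that, throughout this domain,

$$f(\tau)\ge f(\tau_0)+f'(\tau_0)(\tau-\tau_0)+c(\tau-\tau_0)^2.$$

Choose $\lambda_*\in C_1$ with image $(\tau_0,f(\tau_0))$, and put

$$b=e'-\tau_0e,\qquad n=f(\tau_0)e+f'(\tau_0)b-e''.$$

Then $n\in C^\circ$, and homogeneity gives $-\varphi_n\varphi_e\ge c\varphi_b^2$ on $\mathbb R^d$.

At $w\in Z$ we have $\varphi_e=1$ and $\varphi_b=\varphi_n=0$. Thus $w$ maximizes $\varphi_n$, so $\nabla\varphi_n=0$ and $K=-X_b^T\nabla^2\varphi_nX_b$. Since $\tau_0$ is a regular value, $G(b,b)>0$. Along the line $w+tX_b(w)$,

$$\varphi_b=tG(b,b)+O(t^2),\qquad -\varphi_n=Kt^2/2+O(t^3).$$

Hence $K\ge2cG(b,b)^2>0$. Multiplying $n$ by a small positive number makes $K<1$ on $Z$, and compactness supplies $\kappa$. ∎

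We now construct the program. Its three equalities create oscillators of frequencies 1, 2 and 3. The curvature of the cone couples them, with strength $K(w)$. Interaction with the second oscillator amplifies the first, and interaction with the third limits this growth. The coefficients are chosen so that drift along $Z$ shifts the frequencies, to leading order, in the ratio $1:2:3$. The resonance is thus preserved.

Amplification by resonant waves is familiar from plasma physics [16], and our integrations by parts are of the kind used for oscillatory controls [17]. No results from those papers are needed.

Keep the data of Lemma 3 and put $\psi=\varphi-\lambda_*$. We shall choose small positive numbers $\theta,\rho,r_0,\eta$, **in this order**. For $j=1,2,3$ set

$$(c_1,c_2,c_3)=(-1,\theta,-1-\theta),\qquad a_j=\rho jb+c_jn,$$

$$(\mu_1,\mu_2,\mu_3)=(\theta^2\kappa^3/400,\,1,\,1),\qquad \beta=\eta^{9/8},\qquad \sigma=\rho^2\eta^5/4.$$

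With $x=(\xi,y)\in\mathbb R^3\times\mathbb R^m$, define

$$\begin{gathered}g^j(x)=j\xi_j,\qquad h(x)=\beta n+y+\eta^2\sum_j\xi_ja_j,\\ F(x)=\sigma\sum_j\mu_j\xi_j^2+\frac{|y|^2}{2\beta^2}-\langle\lambda_*,h(x)\rangle.\end{gathered} \tag{5}$$

This is a quadratic problem with saddle point $(0,0,\lambda_*)$. The Jacobian of $(g,h)$ is surjective.

Write $X_j=X_{a_j}$ and $\psi_j=\langle a_j,\psi\rangle$, and introduce

$$\zeta_j=\eta(\xi_j+ip_j),\qquad u=y+\beta^2\psi,\qquad E=-\varphi_n+\tfrac12\beta|\psi|^2,\qquad Y=-P\nabla E.$$

Note that $E\ge\beta|\psi|^2/2$. System (2) becomes

$$\begin{aligned}\dot\zeta_j&=ij\zeta_j-\eta^3\psi_j-\sigma\mu_j(\zeta_j+\bar\zeta_j),\\ \dot w&=\eta\sum_j(\operatorname{Re}\zeta_j)X_j+\beta Y+X_u,\\ \dot u&=-u/\beta^2+\beta^2\dot\psi.\end{aligned} \tag{6}$$

The indices $k,l$ will range over $\{\pm1,\pm2,\pm3\}$, with $\zeta_{-j}=\bar\zeta_j$, $a_{-j}=a_j$, $c_{-j}=c_j$ and $X_{-j}=X_j$.

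On $Z$ we have $S(\cdot,\cdot;n)=0$ and $S(n,n;\cdot)=0$, because $\nabla\varphi_n=0$. Expanding by linearity gives, on $Z$,

$$\rho^{-2}S(a_j,a_l;a_k)=-|k|\,(jc_l+|l|c_j)K+O(\rho). \tag{7}$$

Given $\rho$, choose $r_0$ so small that (7), with its constant increased by one, and the bounds $\kappa\le K\le1$ hold throughout $U=\{w:|\psi(w)|\le2r_0\}$. Properness makes this possible.

The oscillators will be described by

$$A=\zeta_2/\zeta_1^2,\qquad B=\zeta_3/\zeta_1^3,\qquad I=|\zeta_1|^2/\theta.$$

To each of the five real coordinates we assign two intervals.

| Coordinate | Inner interval | Outer interval |
|---|---|---|
| $\operatorname{Re}A$ | $[\kappa-\delta,\,1+\delta]$ | $[\kappa-2\delta,\,1+2\delta]$ |
| $\operatorname{Im}A$ | $[-\delta,\,\delta]$ | $[-2\delta,\,2\delta]$ |
| $\operatorname{Re}B$ | $[2\kappa^2-5\delta,\,2+5\delta]$ | $[2\kappa^2-6\delta,\,2+6\delta]$ |
| $\operatorname{Im}B$ | $[-5\delta,\,5\delta]$ | $[-6\delta,\,6\delta]$ |
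| $I$ | $[\kappa/48,\,\kappa^{-3}]$ | $[\kappa/96,\,2\kappa^{-3}]$ |

Here $\delta>0$ depends only on $\kappa$ and is so small that, on the outer intervals,

$$\kappa/2\le\operatorname{Re}A\le2,\qquad \kappa^3\le\operatorname{Re}(\bar AB)\le3. \tag{8}$$

Let $R$ be the compact set where the five coordinates lie in their outer intervals, $|u|\le\eta^3$ and $|\psi(w)|\le r_0$. Let $\Omega$ be the open set where they lie in the interiors of their inner intervals, $|u|<\eta^3/2$ and $\operatorname{dist}(w,Z)<\eta$. For small $\eta$ we have $\Omega\subset R$.

In Lemmas 4 and 5 we follow an $\eta^6$-solution that starts in $\Omega$, for as long as it stays in $R$. It satisfies (6) with errors $O(\eta^6)$. Constants in estimates involving $\eta$ may depend on $\theta,\rho,r_0$, but not on $\eta$, the solution or the time.

**Definition.** A function of time is *negligible* if its integral over every interval of length $T$ is $O(\eta^{-1/2}+\eta^{17/8}T)$. We write $\simeq$ for equality up to a negligible function.

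Let $M$ be a monomial in the $\zeta_l$ and $\zeta_1^{-1}$. Its *frequency* $\nu$ is the sum of the frequencies of its factors, which are $l$ for $\zeta_l$ and $-1$ for $\zeta_1^{-1}$. Let $f(w)$ be smooth and bounded on $U$, together with its gradient, uniformly in $\eta$. By (6),

$$\frac d{dt}(fM)=i\nu fM+\frac\eta2\sum_l\zeta_lM\,X_lf+\beta M\,Yf+O(\eta^3). \tag{9}$$

If $\nu\ne0$, it follows that

$$fM=\frac d{dt}\frac{fM}{i\nu}+O(\eta). \tag{10}$$

In particular, $\beta fM$ and $\eta^2fM$ are negligible. Applying this observation to $Yf$ in (9), we obtain

$$fM\simeq\frac{i\eta}{2\nu}\sum_l\zeta_lM\,X_lf\qquad(\nu\ne0). \tag{11}$$

**Lemma 4.** *For small $\eta$ we have $|u|\le\eta^3/2$ and $|\psi(w)|<r_0$. Moreover, with $q_j=\operatorname{Im}\zeta_j/j$, there is a curve*

$$v=w-\eta\sum_jq_jX_j(w)+O(\eta^2) \tag{12}$$

*for which $\eta|\nabla\varphi_n(v)|$ is negligible.*

**Proof.** In $R$ we have $\dot\psi=O(\eta)$. By (6), $|u|$ therefore decreases whenever $|u|\ge\eta^3/2$. This proves the first bound.

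Put $v_1=w-\eta\sum_jq_jX_j(w)$. Since $\dot q_j=\operatorname{Re}\zeta_j+O(\eta^3)$, differentiation and Taylor expansion of $Y$ give

$$\dot v_1=\beta Y(v_1)+\eta\beta\sum_jq_j(DY\,X_j-DX_j\,Y)-\eta^2\sum_{j,j'=1}^3q_j(\operatorname{Re}\zeta_{j'})\,DX_j\,X_{j'}+O(\eta^3).$$

Here $D$ denotes the Jacobian, and the fields in the sums are evaluated at $w$. Neither $q_j$ nor $q_j\operatorname{Re}\zeta_{j'}$ contains a monomial of frequency zero; for $j=j'$ the terms $|\zeta_j|^2$ cancel. By (10), each sum with its prefactor is the derivative of an $O(\eta^2)$ function, plus $O(\eta^3)$. Subtracting these functions from $v_1$ produces a curve (12) with

$$\dot v=\beta Y(v)+O(\eta^3).$$

This curve lies in $U$. For some positive constants $c,c'$,

$$\frac d{dt}E(v)\le-c\beta|\nabla E(v)|^2+c'\eta^3|\nabla E(v)|. \tag{13}$$

Apply Lemma 2 to $E$ on a ball containing $U$, with $r=4d$ and $\gamma=\eta^{7/4}$. The exceptional values have measure $O(\eta^{21/16})=o(\beta)$. Hence there is a level

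$$E_0\in(\beta r_0^2/16,\ \beta r_0^2/8)$$

such that $|\nabla E|>\eta^{7/4}$ on $U\cap\{E=E_0\}$. Since $\eta^3=o(\beta\eta^{7/4})$, the right side of (13) is negative near this set.

Initially $v$ is within $O(\eta)$ of $Z$, where $E$ and $\nabla E$ vanish. Thus initially $E(v)=O(\eta^2)<E_0$, and so $E(v)\le E_0$ at all times. It follows that $|\psi(v)|\le r_0/2$ and $|\psi(w)|<r_0$.

Finally, the right side of (13) is at most $-\tfrac12c\beta|\nabla E|^2+O(\eta^6/\beta)$, and $0\le E(v)\le E_0=O(\beta)$. On an interval of length $T$ we therefore have

$$\int|\nabla E(v)|^2dt=O(1+\eta^{15/4}T).$$

The inequality $\eta|\nabla E|\le\eta^{5/2}+\eta^{-1/2}|\nabla E|^2$ shows that $\eta|\nabla E(v)|$ is negligible. Since $\nabla\varphi_n=-\nabla E+O(\beta)$, the last assertion follows. ∎

**Lemma 5.** *Up to $\eta^3$ times negligible functions,*

$$\begin{aligned}\dot A&=\sigma[K-A+O(\theta)+O(\rho)],\\ \dot B&=\sigma[2KA-B+O(\theta)+O(\rho)],\\ \tfrac d{dt}\log I&=2\sigma[\theta^2\Phi+O(\rho)],\end{aligned} \tag{14}$$

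*where $K=K(w(t))\in[\kappa,1]$ and*

$$\Phi=KI\big(\operatorname{Re}A-(2+2\theta)I\operatorname{Re}(\bar AB)\big)-\kappa^3/400.$$

*The constants in $O(\theta)$ depend only on $\kappa$. Those in $O(\rho)$ do not depend on $\rho$, $r_0$ or $\eta$.*

**Proof.** Write $G_{jl}=G(a_j,a_l)$ and take $M=\zeta_1^{-j}$. By (11),

$$\psi_jM\simeq-\frac{i\eta}{2j}\sum_lG_{jl}\zeta_lM.$$

Apply (11) again to each term with $l\ne j$, which has frequency $l-j$. The resulting terms carry the factor $\eta^2$ and have frequencies $k+l-j$. They are negligible unless $k+l=j$. Hence

$$\psi_jM\simeq-M\Big[\frac{i\eta}{2j}G_{jj}\zeta_j+\frac{\eta^2\rho^2}4Q_j\Big],\qquad Q_j=\sum_{k+l=j}\frac{S(a_j,a_l;a_k)}{\rho^2jk}\,\zeta_k\zeta_l.$$

Substituting (7), we find, with errors $O(\rho)$,

$$\begin{aligned}Q_1&=K[c_2\bar\zeta_1\zeta_2+(c_1-c_2+c_3)\bar\zeta_2\zeta_3]=K[\theta\bar\zeta_1\zeta_2-(2+2\theta)\bar\zeta_2\zeta_3],\\ Q_2&=-K[(c_1+c_2/2)\zeta_1^2+(c_1-c_2-c_3)\bar\zeta_1\zeta_3]=K(1-\theta/2)\zeta_1^2,\\ Q_3&=-K(c_1+c_2+c_3)\zeta_1\zeta_2=2K\zeta_1\zeta_2.\end{aligned}$$

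The monomial $\bar\zeta_jM$ has nonzero frequency, so $\sigma\mu_j\bar\zeta_jM$ is $\eta^3$ times a negligible function. To the accuracy of the lemma, (6) now gives

$$\frac{\dot\zeta_j-ij\zeta_j}{\zeta_1^j}=\frac1{\zeta_1^j}\Big[\frac{i\eta^4}{2j}G_{jj}\zeta_j+\sigma(Q_j-\mu_j\zeta_j)\Big]. \tag{15}$$

Put

$$\omega=Q_1/\zeta_1-\mu_1=\theta^2\big[KI(A-(2+2\theta)I\bar AB)-\kappa^3/400\big]+O(\rho).$$

The real part of (15) for $j=1$ gives the third equation of (14). For $A_2=A$ and $A_3=B$, (15) gives

$$\dot A_j=\tfrac i2\eta^4A_j\Delta_j(w)+\sigma\big[Q_j/\zeta_1^j-A_j-j\omega A_j\big],\qquad \Delta_j=G_{jj}/j-jG_{11}.$$

The bracket has the form stated in (14). It remains to show that $\eta A_j\Delta_j(w)$ is negligible.

The terms containing $G(b,b)$ cancel in $\Delta_j$, because the coefficient of $b$ in $a_j$ is proportional to $j$. What remains is a combination of $G(b,n)$ and $G(n,n)$. Thus $\Delta_j=O(|\nabla\varphi_n|)$ on $U$. By (12),

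$$\eta A_j\Delta_j(w)=\eta A_j\Delta_j(v)+\eta^2\sum_{j'=1}^3A_jq_{j'}\,X_{j'}\Delta_j(w)+O(\eta^3).$$

The first term is negligible by Lemma 4. The sum is negligible because all its monomials have nonzero frequency. ∎

**Theorem 1.** *Let $C$ be tame and not polyhedral, and let $(\varphi,P)$ be any substitution. There is a quadratic problem (1) with $m+3$ variables, three equalities and a surjective constraint Jacobian, for which the following holds. There exist a compact set $R$, a nonempty open set $\Omega\subset R$ and $\varepsilon>0$ such that every $\varepsilon$-solution of (2) starting in $\Omega$ stays in the interior of $R$. It satisfies $|x(t)-x_*|\ge2$ at some moment of every time interval of length 4.*

**Proof.** Take problem (5) and $\varepsilon=\eta^6$. Call the two components of an outer interval minus its inner interval the *gaps*. We examine (14) at points of $R$ where a coordinate lies in a gap.

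If $\operatorname{Re}A$ or $\operatorname{Im}A$ lies in a gap, the corresponding component of $K-A$ points toward the inner interval and has size at least $\delta$.

The same holds for $B$ and $2KA-B$. Indeed, $\operatorname{Re}(2KA)$ lies within $4\delta$ of $[2\kappa^2,2]$, and $|\operatorname{Im}(2KA)|\le4\delta$.

For $I$ we use (8) and $\theta\le1$. In the upper gap, $\Phi\le-\kappa^3/400$. In the lower gap,

$$\Phi\ge\kappa I(\kappa/2-12I)-\kappa^3/400\ge\kappa^3/384-\kappa^3/400>0.$$

Choose $\theta$ small and then $\rho$ small. Whenever a coordinate lies in a gap, the corresponding component of (14) then points inward with size at least $c\sigma$. Here $c>0$ is independent of $\eta$. This holds however $K(w(t))$ varies in $[\kappa,1]$.

Over a time $T$, the terms omitted from (14) contribute $O(\eta^{5/2})+O(\eta^{1/8})\sigma T$. For small $\eta$, a coordinate can therefore move outward by only $O(\eta^{5/2})$ while it remains in a gap. It cannot cross the gap. Together with Lemma 4, this shows that none of the inequalities defining $R$ ever becomes an equality.

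In $R$ we have $|\zeta_1|^2\ge\theta\kappa/96$, and $\arg\zeta_1$ increases at the rate $1+O(\eta^3)$. Thus $\zeta_1$ is real at some moment of every interval of length 4. At that moment $|\xi_1|=|\zeta_1|/\eta\ge2$, provided $\eta$ is small. ∎

The next theorem shows that no fixed choice of the initial point avoids the failure.

**Theorem 2.** *For a tame, closed, convex, pointed cone $C$, the following are equivalent.*

*(a) $C$ is polyhedral.*

*(b) There are a substitution and a point $w_0$ such that, for every regular problem and every $x_0,p_0$, the solution of (2) from $(x_0,p_0,w_0)$ exists for all $t\ge0$ and $x(t)\to x_*$.*

*(c) There are a substitution and a point $w_0$ for which the same holds for every quadratic problem, with $x_0=0$ and $p_0=0$.*

*If $\varphi$ is required to be analytic, the equivalence holds without the assumption of tameness.*

**Proof.** (a) ⇒ (b). Let $F$ be strongly convex with modulus $\mu$, and write $\lambda=\varphi(w)$. Strong convexity of $L$ in $x$ and the saddle inequality $L(x_*,p,\lambda)\le L(x,p_*,\lambda_*)$ give

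$$\frac d{dt}\frac{|x-x_*|^2+|p-p_*|^2}2\le-\frac\mu2|x-x_*|^2-\langle\lambda-\lambda_*,h(x)\rangle. \tag{16}$$

Let nonzero vectors $v_1,\dots,v_d$ generate $C$. Take $\varphi(w)=\sum_jw_j^2v_j$, let $P$ be the identity, and let $w_0=(1,\dots,1)$. The map $\varphi$ is proper because $C$ is pointed. Write $\lambda_*=\sum_j\ell_jv_j$ with $\ell_j\ge0$. Since $\dot w_j=2w_j\langle v_j,h\rangle$, no $w_j$ vanishes, and

$$\frac d{dt}\,\frac14\sum_j(w_j^2-\ell_j\log w_j^2)=\langle\lambda-\lambda_*,h(x)\rangle.$$

Adding this to (16) shows that the trajectory is bounded and that $\int_0^\infty|x-x_*|^2dt<\infty$. As $\dot x$ is bounded, $x(t)\to x_*$.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). We may translate $x$, and we may translate $p$ by adding a term $\langle p_0,g\rangle$ to $F$. Hence (c) gives convergence on quadratic problems for all $x_0,p_0$. Suppose that $C$ is not polyhedral, and fix all the data of Theorem 1.

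We first show that $w_0$ can be steered close to $Z$. Apply (c) to $F=|x|^2/2-\langle\lambda_*,x\rangle$ and $h(x)=x$, without equalities. Here $x_*=0$ and

$$\dot x=-x-\psi(w),\qquad \dot w=X_x(w).$$

From $x(t)\to0$ we get $\int_t^{t+1}\psi(w)\to0$. Hence $\varphi_e(w(t_j))$ is bounded along some sequence $t_j\to\infty$, and properness makes $w(t_j)$ bounded. Since $x(t)\to0$, the variation of $w$ on $[t_j,t_j+1]$ tends to zero. Consequently $\psi(w(t_j))\to0$, and $\operatorname{dist}(w(T),Z)<\eta$ for some $T$.

Regard $x(s)$, cut off after time $T$, as a control. By the Weierstrass theorem in the variable $e^{-s}$, it can be approximated in $L^1(0,\infty)$ by a sum

$$\chi(s)=\sum_{\nu=1}^Jb_\nu e^{-\nu s},\qquad b_\nu\in\mathbb R^m.$$

Let $\tilde w$ solve $d\tilde w/ds=X_{\chi(s)}(\tilde w)$ with $\tilde w(0)=w_0$. For a sufficiently close approximation, Gronwall's inequality shows that $\tilde w$ exists for all $s$ and has a limit $w_\infty$ with $\operatorname{dist}(w_\infty,Z)<\eta$. Choose $(\xi_0,y_0,p_0)$ so that $(\xi_0,y_0,p_0,w_\infty)\in\Omega$.

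Now enlarge (5) by variables $x^1,\dots,x^J\in\mathbb R^m$. For a large number $N$, add $\sum_\nu x^\nu$ to $h$, and add

$$\sum_\nu\Big(\tfrac12N\nu|x^\nu|^2-\langle\lambda_*,x^\nu\rangle\Big)$$

to $F$. The new problem is quadratic and has solution zero. The equations for $\xi,y,p$ are unchanged. The equation for $w$ gains the term $\sum_\nu X_{x^\nu}$, and

$$\dot x^\nu=-N\nu x^\nu-\psi(w). \tag{17}$$

Start from $(\xi_0,y_0,p_0,w_0)$ with $x^\nu(0)=Nb_\nu$, and use the time $s=Nt$. While $(\xi,y,p,w)$ remains in a fixed compact set,

$$x^\nu=Nb_\nu e^{-\nu s}+O(1/N),\qquad \frac{dw}{ds}=X_{\chi(s)}(w)+O(1/N),\qquad \frac{d(\xi,y,p)}{ds}=O(1/N).$$

Since $\chi$ is integrable, Gronwall's inequality keeps $(\xi,y,p,w)$ within $O(N^{-1}\log N)$ of $(\xi_0,y_0,p_0,\tilde w(s))$ for $0\le s\le2\log N$. For large $N$, at the end of this interval the point lies in $\Omega$ and $x^\nu=O(1/N)$.

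By (17), the last bound persists as long as the point stays in $R$. For large $N$ the curve $(\xi,y,p,w)$ is therefore an $\varepsilon$-solution for problem (5) until it first reaches the boundary of $R$. By Theorem 1 it never does so, and $\xi(t)$ does not tend to zero. This contradicts (c).

Finally, the substitution used for (a) ⇒ (b) is analytic, and any cone with an analytic substitution is tame. This proves the last assertion. ∎

**Theorem 3.** *Take the problem and the set $\Omega$ of Theorem 1. Fix any modification (3) and any step length $\alpha>0$. For all sufficiently small $\tau>0$, either method (4), applied to the equivalent problem $(\tau F,\tau g,\tau h)$ and started in $\Omega$, satisfies $|x_s-x_*|\ge1$ for infinitely many $s$.*

**Proof.** For the rescaled problem, $V_\Gamma=\tau V+O(\tau^2)$ uniformly on compact sets. Both methods thus give

$$z_{s+1}=z_s+\alpha\tau V(z_s)+O(\tau^2)\qquad\text{when }z_s\in R.$$

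Interpolate the iterates linearly, with time step $\alpha\tau$. For small $\tau$ this curve is an $\varepsilon$-solution until it first reaches the boundary of $R$. By Theorem 1 it never reaches the boundary, and it has $|x-x_*|\ge2$ at arbitrarily late times. Consecutive iterates differ by $O(\tau)$, which proves the claim. ∎

## §3. Examples

**Matrix squares.** Let $C$ be the cone of positive semidefinite $q\times q$ matrices, $q\ge2$. Take $\varphi(W)=WW^T$ with $W$ of size $q\times r$, and use no preconditioning. With coordinate vectors $e_1,e_2$, put

$$\lambda_*=e_1e_1^T,\qquad n=e_1e_1^T-\mathrm{Id},\qquad b=e_1e_2^T+e_2e_1^T.$$

Here $X_a=2aW$. On $Z$ we have $nW=0$ and $K=-8\operatorname{tr}(bnb\lambda_*)=8$. After $n$ is rescaled, the conclusion of Lemma 3 holds. Surjectivity of $\varphi$ was used only in that lemma, so Theorems 1 and 3 apply for every $r\ge1$, including $r\ge q$. The resulting problem has unique multipliers and satisfies strict complementarity.

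**Failure without cycles.** On the same cone take

$$\varphi(W,\upsilon)=WW^T+\sum_j\upsilon_j^2v_j,$$

again without preconditioning. Here $W$ is square, and the nonzero matrices $v_j\in C$ span the symmetric matrices. For $w=(W,\upsilon)$ with all $\upsilon_j\ne0$,

$$\frac d{dt}\log\upsilon_j^2=4\langle v_j,h\rangle,\qquad \frac d{dt}|w|^2=4\langle\lambda,h\rangle.$$

On a periodic trajectory of this kind, both $h$ and $\langle\lambda,h\rangle$ have mean zero. For any regular problem, (16) then forces $x\equiv x_*$. Nevertheless, Theorem 1 gives an open set of nonconvergent trajectories with all $\upsilon_j\ne0$. Thus a substitution can exclude cycles from almost all initial points and still fail.

**Properness cannot be omitted.** For symmetric $w$ put $\varphi(w)=\exp w$ and $P=(D\varphi)^{-1}$. This $P$ is positive definite, and (2) gives $\dot w=h$, the familiar matrix exponential update. The function $\operatorname{tr}\exp w-\langle\lambda_*,w\rangle$ has derivative $\langle\lambda-\lambda_*,h\rangle$. It is bounded below, and $\lambda$ is bounded on its sublevel sets. Hence (16) yields $x(t)\to x_*$ on every regular problem, although $w(t)$ may be unbounded.

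To make this map onto, replace it by $(\cos\vartheta)^2\exp w+WW^T$, with $W$ square and no preconditioning in $\vartheta$ and $W$. If these extra variables start at zero, they remain there. So Theorem 2 is false for maps that are not proper.

## §4. An extension to constrained variables

Squared slack variables and the Burer–Monteiro method place the substitution in the primal variable. The problem is then

$$\text{minimize }f(\xi,\lambda)\quad\text{subject to}\quad g(\xi,\lambda)=0,\quad\lambda\in C. \tag{18}$$

With $\mathcal H(\xi,w,p)=f(\xi,\varphi(w))+\langle p,g(\xi,\varphi(w))\rangle$, the gradient method is

$$\dot\xi=-\mathcal H_\xi,\qquad \dot w=-P\mathcal H_w,\qquad \dot p=\mathcal H_p. \tag{19}$$

**Theorem 4.** *Let $(\varphi,P)$ be a substitution for a tame nonpolyhedral cone, or a factorization $WW^T$ as in §3. There is a problem (18), with $f$ a strongly convex quadratic and with three affine equalities, for which (19) has the trapping and oscillation properties of Theorem 1, with $\xi$ in place of $x$. For any fixed $a\ge0$ and $\alpha>0$, the conclusion of Theorem 3 holds for the augmented Lagrangian $\mathcal H+a|g|^2$ of the rescaled problem $(\tau f,\tau g)$.*

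**Proof.** With the notation of (5), take

$$f=\sigma\sum_j\mu_j\xi_j^2-\beta\langle n,\lambda\rangle+\tfrac12\beta^2|\lambda-\lambda_*|^2,\qquad g^j=j\xi_j-\eta^2\langle a_j,\lambda-\lambda_*\rangle.$$

The solution is $(0,\lambda_*)$. For $\zeta_j=\eta(p_j-i\xi_j)$, system (19) becomes

$$\dot\zeta_j=ij\zeta_j-\eta^3\psi_j-\sigma\mu_j(\zeta_j-\bar\zeta_j),\qquad \dot w=\eta\sum_j(\operatorname{Re}\zeta_j)X_j+\beta Y.$$

These are the first two equations of (6), with $u=0$ and the sign of the $\bar\zeta_j$ term reversed. That term entered Lemmas 4 and 5 only as an error, so both lemmas remain valid. The proof of Theorem 1 now applies, using the moments at which $\zeta_1$ is purely imaginary. After rescaling, the penalty contributes $O(\tau^2)$ to the field, so the proof of Theorem 3 applies as well. ∎

In all these theorems the method is fixed before the problem is chosen. They do not exclude convergence when the step ratio or the penalty is selected from the problem data, or when projections are used. Our examples also use equality constraints with ordinary multipliers, as in [1]. We have not determined whether these constraints can be dispensed with.
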